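# A POLYNOMIAL DIAMETER BOUND FOR DYNAMIC LINEAR PROGRAMS WITH TWO STATE VARIABLES AND BOUNDED STEP SIZE

Claude

*Autonomous unpublished manuscript*

## PREFACE

The work of a finite-step method is the cost of one change of basis times the number of changes. For dynamic linear programs, Propoi and Krivonozhko made the first factor linear in the planning horizon. This paper concerns the second factor: how many changes of basis can the geometry of a dynamic problem force?

## ABSTRACT

We consider dynamic linear programming (DLP) problems with $T$ steps, $n$ state variables, at most $r$ controls per step, and a bounded feasible set. The coefficients are arbitrary real numbers and may vary with time. Degeneracy is allowed.

For $n\le2$, any two basic feasible controls are joined by a path of at most $2^{O(r)}T^{O(\log r)}$ edges. Thus the polynomial Hirsch conjecture holds for these problems when $r$ is fixed.

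For all fixed $n$ and $r$ we prove two further bounds. The diameter is polynomial in $T$ if the positive controls of each feasible plan confine the state to a hyperplane, through the equations of a single step, at only a bounded number of steps. Without this condition it is at most $T^{O(\log T/\log\log T)}$, whereas the Kalai–Kleitman bound gives $T^{O(\log T)}$.

The paths need not be monotone in the performance index, and no pivot rule is claimed.

## INTRODUCTION

The dynamic simplex method [1] replaces one large basis by $T$ local bases. At most $n$ basic columns are carried past any step [1, Theorem 10.1], and an iteration takes a number of operations linear in $T$. The number of iterations is not estimated there.

Every primal simplex method moves along edges of the feasible polytope. A polynomial bound on its iterations therefore requires a polynomial bound on the diameter. For general polytopes this is the polynomial Hirsch conjecture. The Kalai–Kleitman bound [2] and its refinements [3,4] are quasi-polynomial. Larman's bound [5] is exponential in the dimension, which here may be proportional to $T$.

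Polynomial bounds are known under arithmetical assumptions, such as 0/1 vertices [6] or small subdeterminants [7,8]. Subdeterminants of a DLP problem involve products of up to $T$ transition matrices, so these results give no polynomial bound for arbitrary coefficients. Natura's polynomial bound [9] concerns circuit steps, which need not follow edges. Interior-point methods for programs of small treewidth [10] do not produce edge paths.

A small state dimension does not make the geometry simple. The Klee–Minty cube [11] has one state variable. Goldfarb's cube with an exponentially large shadow [12] has two, as do the programs with exponentially long central paths of [13].

We prove a polynomial diameter bound for two state variables and a fixed number of controls per step. To my knowledge, the best earlier bounds for this class were the general quasi-polynomial ones.

The main construction works for every $n$. It joins two vertices by polynomially many faces, each of which breaks into pieces of bounded dimension linked by states of dimension at most $n-1$. It rests on an alternative. While no step restricts the incoming state, only a bounded number of inequalities matter at a time. When a step does restrict it, the horizon can be cut there.

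The halving argument of Section 4 is adapted from Kalai and Kleitman [2,14]. Lemma 2.1 is a relative of the column count in [1]. The count in Lemma 5.1 is in the spirit of variable elimination in two-variable systems [15].

## 1. STATEMENT OF THE PROBLEM

We use the canonical form of [1]. The performance index plays no part and is omitted.

**Problem 1.1.** Find a control $u=\{u(0),\dots,u(T-1)\}$ such that, for $t=0,\dots,T-1$,

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad x(0)=x^0, \tag{1.1}$$

$$G(t)x(t)+D(t)u(t)=f(t),\qquad u(t)\ge0. \tag{1.2}$$

Here $x(t)\in\mathbb R^n$, and $u(t)$ has at most $r$ components, slack variables included. Put $N=rT$ and assume $r,T\ge2$. Logarithms are to base 2 unless indicated, and all constants in $O(\cdot)$ are absolute.

Throughout, the set $\Omega$ of feasible controls is assumed nonempty and bounded.

***Definition 1.1.*** The *diameter* $\Delta(P)$ of a polytope $P$ is the largest distance between two vertices in its edge graph.

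The vertices of $\Omega$ are the basic feasible controls. In the nondegenerate case an edge is one change of basis.

The *support* of $u$ is the set of pairs $(i,t)$ with $u_i(t)\ne0$. For a set $J$ of such pairs, $\Omega_J$ is the face of $\Omega$ consisting of the controls with support in $J$. The matrix $D_J(t)$ consists of the columns of $D(t)$ indexed by $J$.

***Definition 1.2.*** The *excess* $e_t(J)$ is the dimension of the kernel of $D_J(t)$. Step $t$ is *narrow* for $J$ if some column of $G(t)$ lies outside the column space of $D_J(t)$. A step is narrow for a control if it is narrow for its support.

When $J$ is replaced by a subset, no excess increases and narrow steps remain narrow. At a narrow step there is a row vector $\pi$ with $\pi D_J(t)=0$ and $\pi G(t)\ne0$. On $\Omega_J$ the state is then confined to the hyperplane

$$\pi G(t)x(t)=\pi f(t). \tag{1.3}$$

***Theorem 1.1.*** *If $n\le2$, then $\Delta(\Omega)\le 2^{O(r)}\,T^{O(\log r)}$.*

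***Theorem 1.2.*** *For any $n$, if every feasible control has at most $\sigma$ narrow steps, then*
$$\Delta(\Omega)\le 2^{O(r)}\,N^{O(n+\log r+\log(\sigma+1))}.$$

***Theorem 1.3.*** *For any $n$, if $k=\lfloor(\log N)/(n+2)\rfloor\ge2$, then*
$$\Delta(\Omega)\le r^{O(\log r)}\,N^{O(1+\log T/\log k)}.$$

Beyond elementary facts about polyhedra, we use one published result.

***Theorem 1.4*** (Kalai [14]; see [16, Theorem 3.10]). *Let $P$ be a pointed polyhedron of dimension at most $d$, defined by equations and at most $q$ inequalities. Let a linear function attain its maximum on $P$ at a vertex $w$. From every vertex there is an edge path to $w$ on which the function never decreases, of length at most*

$$H(d,q)=2q\binom{d+\lfloor\log q\rfloor}{d}\le\min\{2^{d+1}q^2,\ 2q^{1+\log(d+1)}\}. \tag{1.4}$$

The cited statement is for generic functions. The form above follows by adding a small generic function whose unique maximum is at $w$.

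We shall also use the following observation. Suppose that a polygonal line joins two vertices of a polytope, and that its segments lie in faces $F_1,\dots,F_M$. Replace each breakpoint by a vertex of the smallest face containing it. Consecutive replacements still share a face $F_i$, so the distance between the two ends is at most

$$\Delta(F_1)+\dots+\Delta(F_M). \tag{1.5}$$

## 2. AUXILIARY PROBLEM

Fix row vectors $c(0),\dots,c(T-1)$, to be specified later. A *block* is an interval of steps $s\le\tau<t$. Some of its controls may be deleted, that is, fixed at zero.

**Problem 2.1.** Given a block and affine functions $\xi,\eta,\gamma$ on $[a,b]$, called *guides*, find $\theta\in[a,b]$ and controls on the block that satisfy the state equations, (1.2), and

$$x(s)=\xi(\theta),\qquad x(t)=\eta(\theta),\qquad \sum_{\tau=s}^{t-1}c(\tau)u(\tau)=\gamma(\theta). \tag{2.1}$$

The solutions $(\theta,u)$ form a pointed polyhedron $Q$. We call $\theta$ the *level*, and write $Q(\theta)$ for the slice at that level. The support of a point of $Q$ is the support of its control.

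A *variation* is a solution of the homogeneous equations of the block, without sign constraints, with $x(s)=x(t)=0$ and $\sum c(\tau)u(\tau)=0$. Let $\delta(J)$ be the dimension of the space of variations with support in $J$.

A point with support $J$ lies in the relative interior of a face of its slice of dimension $\delta(J)$. We call the point *basic* if $\delta(J)=0$. For every point of $Q$ there is a basic point of the same level whose support is contained in that of the given point.

***Lemma 2.1.*** *Let $I$ be an interval of steps of the block, none of which, except possibly the first, is narrow for $J$. Then*
$$\sum_{\tau\in I}e_\tau(J)\le\delta(J)+n+1.$$

*Proof.* Solve the homogeneous equations on $I$ forward from the zero state, using only controls in $J$. The first step has zero right-hand side. Every later step is solvable for any incoming state, because it is not narrow. The solution space therefore has dimension $\sum_{\tau\in I} e_\tau(J)$.

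Requiring the final state and $\sum c(\tau)u(\tau)$ to vanish imposes $n+1$ conditions. The remaining solutions, extended by zero, are variations. ∎

***Definition 2.1.*** A set $J$ is *thin* if $\sum_{\tau\in I} e_\tau(J)\le n+2$ for every interval $I$ of the block that contains no step narrow for $J$.

Subsets of thin sets are thin, and so are their restrictions to smaller blocks. By Lemma 2.1, $\delta(J)\le1$ implies that $J$ is thin.

***Definition 2.2.*** A *route* of length $M$ is a sequence $z_0,\dots,z_M$ of points of $Q$ with nondecreasing levels. Its *links* are the segments $[z_{i-1},z_i]$. The support of a link is the union of the supports of its ends. A route is *thin* if all these supports are thin.

We need three operations.

**Splitting.** Take two points of $Q$ with levels $a'<b'$, and partition the block into smaller blocks. Along the segment between the two points, the states at the cuts and the partial sums of $c(\tau)u(\tau)$ are affine in $\theta$. Use them as guides on $[a',b']$ for the smaller blocks.

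The resulting polyhedra are nonempty at every level in $[a',b']$. Points of equal level, one from each, combine into a point of $Q$. The restrictions of a basic point are basic, since variations extend by zero.

**Merging.** Suppose that a route is given in each smaller block, all starting at level $a'$. If some route has a next link of constant level, traverse it while the others wait. Otherwise, if no route is exhausted, raise the level in all of them until one reaches its next breakpoint. Stop when neither move is possible.

Each move completes at least one link. We obtain a route in $Q$ whose length is at most the sum of the given lengths. On each smaller block, each new link restricts to part of a given link or to the starting point. The merged route ends at the lowest of the final levels, and every route with that final level has been completed.

**Rounding.** Given a route, choose a basic point $z_i'$ at the level of $z_i$, with support contained in that of $z_i$. If $z_i$ is basic, take $z_i'=z_i$. Let $J_i$ be the support of the $i$-th link, and put

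$$F_i=\{z\in Q:\ \operatorname{supp}z\subseteq J_i,\ \ \theta(z_{i-1})\le\theta(z)\le\theta(z_i)\}. \tag{2.2}$$

Both $z_{i-1}'$ and $z_i'$ are vertices of $F_i$, and $z_i'$ has maximal level. Theorem 1.4 joins them by a route along edges of $F_i$. The support of such an edge has $\delta\le1$, because every variation with that support gives a two-sided feasible direction at the midpoint of the edge.

Rounding is expensive when $F_i$ has many facets. The next section shows that most of them can be ignored until a narrow step is met.

## 3. MOTION UP TO THE FIRST NARROW STEP

Mark all steps of a block, except possibly the first. Call a point *stopping* if some marked step is narrow for it. Put

$$d=2n+5,\qquad K=2H\big(d,\ d(r+1)+2\big).$$

***Theorem 3.1.*** *Let the block have $\ell$ steps. Let $y\in Q(a)$ be basic, and let $Q(b)$ be nonempty. There is a route from $y$ of length at most*
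$$H(r+1,r+2)\,K^{\lceil\log\ell\rceil}$$
*that ends at level $b$ or at a stopping point, and whose links all have supports with $\delta\le1$.*

*Proof.* We may assume that $a<b$ and that $y$ is not stopping. Every route constructed below is cut off at its first stopping breakpoint.

If $\ell=1$, then $Q$ has dimension at most $r+1$ and at most $r+2$ inequalities. The point $y$ is a vertex, and Theorem 1.4 applies.

For $\ell>1$, split the block into halves along a segment from $y$ to a point of level $b$. Keep the same marks, apply induction in each half, and merge. This gives a route $z_0=y,\dots,z_M$ that ends at level $b$ or at a stopping point.

Each link starts at a point that is not stopping, so no marked step is narrow for its support $J_i$. In each half, the restriction of $J_i$ has $\delta\le1$. Applying Lemma 2.1 in the two halves gives

$$\sum_\tau e_\tau(J_i)\le2n+4. \tag{3.1}$$

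Choose $z_i'$ and $F_i$ as in (2.2). Suppose the required route has been constructed as far as $z_{i-1}'$, and that this point is not stopping. We shall extend it by at most $K/2$ links, either to $z_i'$ or to a stopping point.

Call a step *rigid* if it is marked and $e_\tau(J_i)=0$. By (3.1), at most $d$ steps are not rigid. We need the following assertion.

***Lemma 3.1.*** *If $\tau$ is rigid and $(j,\tau)\in J_i$, then every point of $F_i$ with $u_j(\tau)=0$ is stopping.*

*Proof.* The columns of $D_{J_i}(\tau)$ are independent, and their span contains the columns of $G(\tau)$. Hence $G(\tau)=D_{J_i}(\tau)\Gamma$ for a unique matrix $\Gamma$. On $F_i$, the controls of this step indexed by $J_i$ equal a constant vector minus $\Gamma x(\tau)$.

If row $j$ of $\Gamma$ is zero, then $u_j(\tau)$ is constant on $F_i$. It is positive at one end of the link, so it never vanishes.

If row $j$ is nonzero, the other columns of $D_{J_i}(\tau)$ do not span all columns of $G(\tau)$. Step $\tau$ is then narrow wherever $u_j(\tau)=0$. ∎

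We return to the theorem. The level determines the initial state of the block, and each step adds at most its excess to the dimension. By (3.1), the equations of $F_i$ therefore define an affine space of dimension at most $d$. In this space define $\widetilde F\supseteq F_i$ by keeping only:

- the two inequalities on the level;
- the sign constraints of the steps that are not rigid;
- at most $d$ inequalities of $F_i$ that determine its vertex $z_i'$.

There are at most $d(r+1)+2$ of these. The point $z_i'$ is a vertex of $\widetilde F$ of maximal level. By Lemma 3.1, every omitted inequality is strict at $z_{i-1}'$, so that point is also a vertex of $\widetilde F$.

Theorem 1.4 gives an edge path in $\widetilde F$ from $z_{i-1}'$ to $z_i'$, with nondecreasing level and at most $K/2$ edges. Follow it to its end, or until a variable of $J_i$ at a rigid step first vanishes. The part followed lies in $F_i$. In the second case its last point is stopping, by Lemma 3.1.

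At the midpoint of each link obtained, all omitted inequalities are strict. Every variation with the support of that link is therefore a two-sided feasible direction in $\widetilde F$. The midpoint lies on an edge, so $\delta\le1$.

If the process reaches $z_M'$, that point has level $b$ or is stopping, since the same holds for $z_M$. Merging at most doubles the length bound, and the extension multiplies it by at most $K/2$. ∎

By (1.4), $K\le2^{O(n)}r^2$. For every block, the bound of Theorem 3.1 is thus at most

$$\Lambda=H(r+1,r+2)K^{\lceil\log T\rceil}\le2^{O(r)}T^{O(n+\log r)}. \tag{3.2}$$

## 4. MOTION THROUGH NARROW STEPS

***Definition 4.1.*** An *event* of the block $s\le\tau<t$ is a pair $(\tau,S)$, where $s<\tau<t$ and $S$ is a set of columns of $D(\tau)$ for which step $\tau$ is narrow. A point *lies on* the event if its support at step $\tau$ is contained in $S$.

There are at most $2^rT$ events. Define the nondecreasing function

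$$\varphi(0)=\Lambda+1,\qquad \varphi(M)=4\varphi(\lfloor5M/6\rfloor)+2\quad(M\ge1).$$

Since $\log_{6/5}4<8$,

$$\varphi(M)\le4(\Lambda+2)M^8\qquad(M\ge1). \tag{4.1}$$

***Theorem 4.1.*** *Let $E$ be any set of $M$ events of a block. Let $y\in Q(a)$ have thin support, and let $Q(b)$ be nonempty. There is a thin route from $y$, of length at most $\varphi(M)$, that ends at level $b$ or on an event outside $E$.*

*Proof.* We use induction on $M$, simultaneously for all blocks and guides.

If $M=0$, move in one link to a basic point of the same level with support contained in that of $y$. This link is thin. Then apply Theorem 3.1, marking all steps but the first. A stopping point lies on an event, and every event is outside $E$.

Let $M\ge1$, and put $L=\varphi(\lfloor5M/6\rfloor)$. List $E$ in order of steps. Let $E_0$ be what remains after removing the first $\lfloor M/3\rfloor$ and the last $\lfloor M/3\rfloor$ members. Then $|E_0|\ge M/3$. For each member of $E_0$, fewer than $2M/3$ events of $E$ occur at earlier steps, and fewer than $2M/3$ at later steps.

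Let $R$ be the set of events of $E_0$ on which some thin route from $y$ of length at most $L$ ends.

*Case 1: $|R|\le|E_0|/2$.* The set $(E\setminus E_0)\cup R$ has at most $5M/6$ members. Apply the induction hypothesis to it. The route obtained has length at most $L$, so it cannot end on an event of $E_0\setminus R$. It therefore ends at level $b$ or on an event outside $E$.

*Case 2: $|R|>|E_0|/2$.* For each event of $R$, consider the highest level of a point of $Q$ lying on it. Choose $(\tau,S)\in R$ for which this level, $b_1$, is greatest. We construct the route in four parts, stopping as soon as one of the required ends is reached.

(a) Follow a thin route of length at most $L$ to a point $y_1$ on $(\tau,S)$.

(b) If $y_1$ is below level $b_1$, take a point of level $b_1$ on the same event. Split the block just before step $\tau$, along the segment between these two points. In the right block, delete the controls of step $\tau$ outside $S$.

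Apply induction in both blocks, using the members of $E$ at steps before and after $\tau$, respectively. Merge the two routes. The result has length at most $2L$ and ends at level $b_1$ or on an event outside $E$.

This merged route is thin. Indeed, step $\tau$ is narrow on every link, so any interval without narrow steps lies within one of the two blocks. In particular, no rounding is needed here.

(c) Suppose we have reached level $b_1<b$. Move in one thin link to a basic point of that level. It is a vertex of $Q\cap\{\theta\ge b_1\}$ and does not maximize the level. Hence some edge from it increases the level. Traverse this edge. Its support has $\delta\le1$, so it is thin.

(d) We are now strictly above level $b_1$, where no point lies on an event of $R$. Apply induction on the remaining levels with the set $E\setminus R$, which has fewer than $5M/6$ members. In at most $L$ links we reach level $b$ or an event outside $E$.

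The total length is at most $4L+2=\varphi(M)$. ∎

***Theorem 4.2.*** *For every $n$,*
$$\Delta(\Omega)\le2^{O(r)}\,T^{O(n+\log r)}\max_J\Delta(\Omega_J),$$
*where $J$ ranges over the thin supports of feasible controls.*

*Proof.* Let $v,w$ be vertices of $\Omega$. Put $c_i(t)=1$ if $w_i(t)=0$, and $c_i(t)=0$ otherwise. Take the whole horizon as the block, with guides interpolating between $v$ at level 0 and $w$ at level 1.

A point of level 1 has support contained in that of $w$, and hence equals $w$. The point $v$ is basic, so its support is thin.

Apply Theorem 4.1 with $E$ the set of all events. It gives a thin route from $v$ to $w$ of length at most $\varphi(2^rT)$. The support of each link is the support of its midpoint, which is a feasible control. The assertion follows from (1.5), (3.2) and (4.1). ∎

## 5. EQUIVALENT PROBLEM WITH A SCALAR STATE

When $n\le2$, equation (1.3) leaves at most one free state coordinate at each narrow step. A face with thin support is then a chain of polytopes linked by scalars.

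***Lemma 5.1.*** *Let $P_1,\dots,P_k$ be nonempty polytopes, with real affine functions $\alpha_j,\beta_j$ on $P_j$. Assume that $\alpha_1=0$, $\beta_k=0$, and $\beta_j(P_j)=\alpha_{j+1}(P_{j+1})$ for $j<k$. Suppose that each $P_j$, and each of its sections $\beta_j=\text{const}$, has at most $V$ vertices. Put*
$$P=\{(y_1,\dots,y_k):\ y_j\in P_j,\ \ \beta_j(y_j)=\alpha_{j+1}(y_{j+1})\text{ for }j<k\}.$$
*Any two vertices of $P$ are joined by a polygonal line of at most $2k^2V^2$ segments, each contained in a face of dimension at most 4.*

*Proof.* Let $P^{(j)}$ be the chain formed by the first $j$ polytopes, with $P^{(0)}$ a point and $\beta_0=0$.

We first construct an edge path $C_j$ in $P^{(j)}$, with at most $jV$ edges, along which $\beta_j$ increases strictly through its whole range. If $\beta_j$ is constant, the path is a single vertex. Write $C_j(\zeta)$ for its point with $\beta_j=\zeta$.

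Given $C_{j-1}$, *lift* a point $y\in P_j$ to
$$\big(C_{j-1}(\alpha_j(y)),\,y\big)\in P^{(j)}.$$
The linking equation is nontrivial on each edge of $C_{j-1}$. Consequently a vertex of $P_j$ lifts to a vertex, and an edge $g$ lifts to an edge path. The length of this path is one plus the number of inner vertices of $C_{j-1}$ whose $\beta_{j-1}$-values lie strictly inside $\alpha_j(g)$.

If $\beta_j$ is constant, lift any vertex. Otherwise project $P_j$ to the $(\alpha_j,\beta_j)$-plane. Consider the two boundary curves of the image on which $\alpha_j$ is, respectively, least and greatest for given $\beta_j$.

Each curve is the image of a strictly $\beta_j$-increasing edge path of $P_j$. To obtain it, follow increasing edges successively in the faces that lie over its segments. Each of the two paths has fewer than $V$ edges.

By convexity, a given number lies strictly inside $\alpha_j(g)$ for at most two edges $g$ of the two paths together. Hence one of the two lifted paths has at most $V+(j-1)V$ edges. Take it as $C_j$.

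Now let $v=(v_1,\dots,v_k)$ be a vertex of $P$. For $j=1,\dots,k$ we move

$$\text{from }\ \big(C_{j-1}(\alpha_j(v_j)),v_j,\dots,v_k\big)\ \text{ to }\ \big(C_j(\beta_j(v_j)),v_{j+1},\dots,v_k\big). \tag{5.1}$$

The point $v_j$ lies in a face of dimension at most 1 of the section $\beta_j=\beta_j(v_j)$ of $P_j$. Otherwise it could be moved in two opposite directions with both $\alpha_j$ and $\beta_j$ fixed, and $v$ would not be a vertex. The last component of $C_j(\beta_j(v_j))$ is a vertex of the same section.

Join these two points along edges of the section, by at most $V$ segments. Lift the segments, keeping $v_{j+1},\dots,v_k$ fixed. This performs (5.1) in at most $kV^2$ segments.

Each resulting segment lies in a product of three faces:

- a face of $P^{(j-1)}$ of dimension at most 1;
- a face of $P_j$ of dimension at most 2;
- the smallest face containing $(v_{j+1},\dots,v_k)$ in the chain of the remaining polytopes.

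The third face has dimension at most 1, since otherwise it would contain a two-sided direction preserving $\alpha_{j+1}$. The intersection of the product with $P$ is therefore a face of dimension at most 4.

After $k$ moves we reach the single vertex $C_k$, which does not depend on $v$. Joining both given vertices to it proves the lemma. ∎

*Proof of Theorem 1.1.* Let $J$ be the thin support of a feasible control. Let $0=\tau_1<\dots<\tau_k$ consist of step 0 and the steps narrow for $J$, and put $\tau_{k+1}=T$. By (1.3), the set $X_j$ of values of $x(\tau_j)$ on $\Omega_J$ is a segment or a point.

Let $P_j$ be the projection of $\Omega_J$ onto the variables
$$x(\tau_j),\ u(\tau_j),\ \dots,\ u(\tau_{j+1}-1).$$
Trajectories with a common state can be spliced. Hence $P_j$ is defined by the constraints of its own steps, with support in $J$, together with $x(\tau_j)\in X_j$ and, for $j<k$, $x(\tau_{j+1})\in X_{j+1}$. Choosing an affine coordinate on each $X_j$ represents $\Omega_J$ as a chain satisfying the linking assumptions of Lemma 5.1.

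We count the vertices of $P_j$. Its first step has at most $r$ sign constraints. There are at most $N+4$ other inequalities, and they depend only on $x(\tau_j)$, $x(\tau_j+1)$ and the later controls. On the solution space of the equations, these quantities have at most $1+2+4=7$ degrees of freedom. The last term comes from thinness.

A vertex is thus determined by its tight sign constraints at the first step and at most seven further tight inequalities. We may take
$$V=2^r(N+5)^7,$$
and the same count holds for the sections. By Lemma 5.1 and (1.5),
$$\Delta(\Omega_J)\le2T^2V^2H(4,N)\le2^{O(r)}T^{O(1)}.$$
Theorem 4.2 completes the proof. ∎

The result also has a form that does not mention states.

***Consequence 5.1.*** *Let $P=\{u\in\mathbb R^q:\ Wu=h,\ u\ge0\}$ be a nonempty polytope. Suppose that, for every $t$, the span of the first $t$ columns of $W$ meets the span of the others in dimension at most 2. Then $\Delta(P)\le q^{O(1)}$.*

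*Proof.* Let $L_t,R_t$ be the two spans, and $W_i$ the columns of $W$. The partial sum $\sum_{i\le t}W_iu_i$ must lie in $L_t\cap(h-R_t)$, an affine space of dimension at most 2. Use coordinates on this space as the state.

Each step adds one term to the sum and requires the result to lie in the next affine space. A second control, fixed at 1, supplies the constant terms. This is Problem 1.1 with $n=r=2$. ∎

## 6. CONNECTION WITH LOCAL BASES

At a narrow step of a nondegenerate basic control, the basic columns of $D(t)$ do not have full row rank. The local basis of [1] must then use columns carried over from earlier steps. Moreover, every feasible support contains the support of a vertex. In the nondegenerate case, Theorem 1.2 therefore applies whenever each feasible basis needs such borrowing at no more than $\sigma$ steps.

*Proof of Theorem 1.2.* Let $J$ be the thin support of a feasible control. Its narrow steps have excess at most $r$ each, and they leave at most $\sigma+1$ intervals without narrow steps. Hence
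$$\dim\Omega_J\le\sum_t e_t(J)\le\sigma r+(\sigma+1)(n+2).$$
Apply the second bound in (1.4) to $\Omega_J$, and then Theorem 4.2. ∎

As an example, take the occupation-measure polytope of a finite-horizon Markov decision problem with positive initial and transition probabilities. Let the numbers of states, actions and constraints on expected total costs be fixed.

The DLP state consists of the current distribution and the accumulated costs. The cost constraints are imposed at one additional final step. Every Markov state has positive probability, so no other step can be narrow. The diameter is therefore polynomial in the horizon, however small the probabilities are.

## 7. EVALUATION FOR AN ARBITRARY STATE DIMENSION

*Proof of Theorem 1.3.* Take $c=0$ and put $K_1=2kN(N+2)^2$. We claim that, in a block of $\ell$ steps, any two basic points of levels $a<b$ are joined by a route whose links have $\delta\le1$ and whose length is at most

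$$H(r+1,r+2)\,K_1^{\lceil\log_k\ell\rceil}. \tag{7.1}$$

For $\ell=1$ this is Theorem 1.4. Otherwise split the block, along the segment between the two points, into at most $k$ blocks of at most $\lceil\ell/k\rceil$ steps. Apply induction and merge. All the routes end at level $b$, so the merged route ends at the prescribed point.

Consider the polyhedron $F_i$ of (2.2) for a link of the merged route. Once the level, the states at the cuts and the partial sums are fixed, at most one dimension remains in each smaller block. Thus
$$\dim F_i\le1+(k-1)(n+1)+k\le k(n+2)\le\log N.$$
The polyhedron $F_i$ has at most $N+2$ inequalities. By (1.4), rounding replaces the link by at most $2N(N+2)^2$ links with $\delta\le1$. This proves (7.1).

Apply the claim to the whole horizon, with guides interpolating between two vertices of $\Omega$. Dropping the last two conditions of (2.1) shows that each link lies in a face of $\Omega$ of dimension at most $n+2\le\log N$. Such a face has diameter at most $2N^3$. The theorem follows from (1.5), since $K_1\le N^{O(1)}$ and $H(r+1,r+2)\le r^{O(\log r)}$. ∎

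## CONCLUSION

A bounded DLP problem with two state variables and a fixed number of controls per step has diameter polynomial in the horizon, whatever its coefficients. With a fixed number of controls per step, the same holds for any fixed number of state variables if each feasible control has boundedly many narrow steps.

I have not obtained a polynomial bound for $n\ge3$ with unrestricted narrow steps. Theorem 4.2 lowers the linking dimension by one, but the resulting pieces may have unboundedly many inequalities, so it cannot simply be applied again. Theorem 1.3 is the bound proved for that case.

The results concern the existence of short edge paths. They do not show that the paths can be made monotone in the performance index, or that a pivot rule for the dynamic simplex method can find them in polynomial time.
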